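# A Short Proof of the Error Bound for Bayesian Partial Models

Claude

*Autonomous unpublished manuscript*

## 1 Bayesian Sequence Prediction

Symbols $z_1, z_2, \dots$ are drawn from a finite or countable alphabet $\mathcal Z$ according to an unknown distribution $\tau^*$. A Bayesian predictor keeps weights on a countable class of theories, forecasts with their weighted average, and reweights them after each symbol. Solomonoff [7] showed that if $\tau^*$ is in the class with positive prior weight, the total expected squared error of the forecasts is finite.

Burgess and Cohen [2] prove a version for theories that may abstain. If some theory has prior weight $w>0$ and is correct whenever it speaks, then the expected squared error on any fixed symbol, summed over the steps where it speaks, is at most $\ln(1/w)$.

This note gives a simpler proof of that theorem, with the same hypotheses and the same constant. The idea is to swap one entry between the true forecast and the predictor's forecast. This factors the likelihood ratio of the whole sequence exactly, and $\ln x\le x-1$ finishes the argument. The proof cites no result and uses no divergence, chain rule, Jensen inequality or Cauchy–Schwarz inequality.

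## 2 Partial Theories

Given a history $z_{<t}$, a *partial theory* $\pi$ either outputs a distribution $\mathbb P_\pi(\cdot\mid z_{<t})$ on $\mathcal Z$, in which case it is *active*, or abstains. Let $\mathcal M$ be a countable class of partial theories with prior weights $\mathbb P_w(\pi)$ summing to 1, and let $\mathcal M_{z_{<t}}$ be its active members. The predictor averages the active theories:

$$
\mathbb P_w(y\mid z_{<t})=\frac{\sum_{\pi\in\mathcal M_{z_{<t}}}\mathbb P_w(\pi\mid z_{<t})\,\mathbb P_\pi(y\mid z_{<t})}{\sum_{\pi\in\mathcal M_{z_{<t}}}\mathbb P_w(\pi\mid z_{<t})}.
$$

After seeing $z_t$, it updates only those theories:

$$
\mathbb P_w(\pi\mid z_{\le t})=\mathbb P_w(\pi\mid z_{<t})\cdot
\begin{cases}
\dfrac{\mathbb P_\pi(z_t\mid z_{<t})}{\mathbb P_w(z_t\mid z_{<t})}&\text{if }\pi\text{ is active,}\\[2mm]
1&\text{otherwise.}
\end{cases}
$$

If a denominator vanishes, the weights are left alone and an undefined forecast may be chosen arbitrarily. This convention will not affect the steps we score.

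Summing the update over the active theories shows that their total weight does not change. So the weights always sum to 1, and no weight exceeds 1.

This predictor is the Bayesian algorithm for "specialists" of Freund, Schapire, Singer and Warmuth [5]. It can be rewritten as an ordinary Bayesian mixture [4; 2, Proposition 1], but we will not need that.

## 3 Research Question

How little is needed to prove the following theorem of [2]? Here $\mathbb 1(\pi,z_{<t})$ is 1 if $\pi$ is active at $z_{<t}$, and 0 otherwise.

**Theorem 1:** *Suppose $\pi^*\in\mathcal M$ has positive prior weight and agrees with $\tau^*$ whenever it is active. Then for every $z\in\mathcal Z$ and every $N$,*

$$
\mathbb E_{\tau^*}\left[\sum_{t=1}^N \mathbb 1(\pi^*,z_{<t})\big(\mathbb P_{\tau^*}(z\mid z_{<t})-\mathbb P_w(z\mid z_{<t})\big)^2\right]\le\ln\frac1{\mathbb P_w(\pi^*)}.
$$

First, some notation. Fix $z$, and consider only sequences $z_{\le N}$ of positive probability under $\tau^*$. Put

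$$
p_t=\mathbb P_{\tau^*}(\cdot\mid z_{<t}),\qquad
q_t=\begin{cases}\mathbb P_w(\cdot\mid z_{<t})&\text{if }\pi^*\text{ is active,}\\ p_t&\text{otherwise,}\end{cases}
\qquad \delta_t=p_t(z)-q_t(z).
$$

The sum in the theorem is then $\sum_t\delta_t^2$. Whether or not $\pi^*$ is active, its weight $w_t=\mathbb P_w(\pi^*\mid z_{\le t})$ obeys

$$
w_t=w_{t-1}\,\frac{p_t(z_t)}{q_t(z_t)}.
$$

All these numbers are positive, by induction: if $w_{t-1}>0$, then $q_t(z_t)\ge w_{t-1}p_t(z_t)>0$, and so $w_t>0$.

**Lemma 1 (the swap):** *Let $p$ and $q$ be distributions on $\mathcal Z$ that are both positive at some common symbol, and let $\delta=p(z)-q(z)$. Then there are distributions $f$ and $g$ such that*

$$
p(y)\,q(y)=(1-\delta^2)\,f(y)\,g(y)\qquad\text{for all }y\in\mathcal Z.
$$

*Proof.* View $p$ and $q$ as lists and swap their entries at $z$. The entrywise products do not change. The totals become $1-\delta$ and $1+\delta$, and both are positive because of the common symbol. Divide each list by its total to get $f$ and $g$. ∎

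*Proof of Theorem 1.* Swapping $p_t$ and $q_t$ gives distributions $f_t$ and $g_t$ that depend only on $z_{<t}$. The probabilities that the forecasters $p$, $f$ and $g$ assign to the sequence $z_{\le N}$ are

$$
P=\prod_{t=1}^N p_t(z_t),\qquad F=\prod_{t=1}^N f_t(z_t),\qquad G=\prod_{t=1}^N g_t(z_t).
$$

For each sequence,

$$
\begin{aligned}
\ln w_0
&\underset{(1)}{\le}\ln\frac{w_0}{w_N}
\underset{(2)}{=}\ln\prod_{t=1}^N\frac{q_t(z_t)}{p_t(z_t)}\\
&\underset{(3)}{=}\ln\left(\frac FP\cdot\frac GP\cdot\prod_{t=1}^N(1-\delta_t^2)\right)\\
&\underset{(4)}{\le}\left(\frac FP-1\right)+\left(\frac GP-1\right)-\sum_{t=1}^N\delta_t^2 .
\end{aligned}
$$

Step (1) uses $w_N\le1$, and step (2) is the update rule. Step (3) is Lemma 1 at $y=z_t$, divided by $p_t(z_t)^2$. Step (4) applies $\ln x\le x-1$ to each of the $N+2$ positive factors.

Now take expectations. We have $\mathbb E_{\tau^*}[F/P]=\sum_{z_{\le N}:\,P>0}F\le1$, because $F$ is a product of conditional probabilities, and likewise for $G$. Hence $\mathbb E_{\tau^*}\sum_t\delta_t^2\le\ln(1/w_0)$. ∎

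The second theorem of [2] follows as it does there.

**Theorem 2:** *Suppose $\pi_1^*,\dots,\pi_K^*$ each satisfy the hypotheses of Theorem 1, and at least one of them is active at every history. Then for every $z\in\mathcal Z$ and every $N$,*

$$
\mathbb E_{\tau^*}\left[\sum_{t=1}^N\big(\mathbb P_{\tau^*}(z\mid z_{<t})-\mathbb P_w(z\mid z_{<t})\big)^2\right]\le\sum_{k=1}^K\ln\frac1{\mathbb P_w(\pi_k^*)}.
$$

*Proof.* Add the $K$ instances of Theorem 1. Every timestep is counted at least once. ∎

**Strength of the proof:** The same argument gives two further bounds under the hypotheses of Theorem 1.

First, we may swap the entries on any set $A\subseteq\mathcal Z$ chosen from the history, with $\delta_t=p_t(A)-q_t(A)$. Taking $A=\{y:p_t(y)>q_t(y)\}$ proves Theorem 1 with total variation distance in place of the error at $z$.

Second, write $S=\sum_t\delta_t^2$. Steps (1) to (3), with $1-\delta_t^2\le e^{-\delta_t^2}$, give

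$$
\sqrt{w_0}\,e^{S/2}\le\frac{\sqrt{FG}}{P}\le\frac{F+G}{2P},
\qquad\text{so}\qquad
\mathbb E_{\tau^*}\big[e^{S/2}\big]\le w_0^{-1/2}.
$$

For full theories, the Hellinger version of this bound is due to Hutter and Muchnik [6, Lemma 4].

Pinsker's inequality with its optimal constant would halve the right side of Theorem 1. That improvement is not part of the theorem in [2], and the argument here does not give it.

**Comparison with earlier proofs:** Three ingredients are borrowed.

- Steps (1) and (2) are the log-loss bound of [5, Theorem 1], which also appears as Lemma 1 of [2].
- The swap is a form of the factorisation $pq=\min(p,q)\max(p,q)$ behind the Bretagnolle–Huber inequality [1]; see [3] for an exposition.
- Building an auxiliary forecaster and using that its total mass is at most 1 is a device of Vovk [8], as used in [6].

The contribution here is to apply the swap along the whole sequence before taking any expectation. I have not found this argument in the literature. The earlier arguments I know all bound a divergence at each step and then accumulate the bounds, and the table shows what each needs after steps (1) and (2).

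| Route | At each step | Across steps |
|---|---|---|
| Relative entropy [2] | Pinsker's inequality, usually proved by a reduction to two outcomes and a calculus estimate | Chain rule for relative entropy |
| Hellinger distance [6, 8] | An estimate for $\sum\sqrt{pq}$, and Cauchy–Schwarz to recover $\delta^2$ | An auxiliary forecaster, then Jensen's inequality |
| Relative entropy, with [1] replacing Pinsker | The factorisation, Jensen's inequality twice, and $\ln x\le x-1$ | Chain rule for relative entropy |
| This note | The swap, which is an identity | Two auxiliary forecasters, then $\ln x\le x-1$ |

The third row is the shortest proof I can assemble from known results, and the saving over it is smaller than over the first two. The present proof keeps its factorisation but removes the relative entropy, the chain rule and both uses of Jensen's inequality.

## References

[1] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47, 1979.

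[2] T. Burgess and M. K. Cohen. *Convergence Guarantees for Bayesian Partial Models.*

[3] C. L. Canonne. A short note on an inequality between KL and TV. arXiv:2202.07198, 2022.

[4] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. arXiv:0902.4127, 2009.

[5] Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[6] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. arXiv:0708.2319, 2007.

[7] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory* 24, 1978.

[8] V. G. Vovk. On a randomness criterion. *Soviet Mathematics Doklady* 35, 1987.
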